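# A Short Hardness Proof for the Discrete Resource-time Tradeoff Problem with Resource Reuse over Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Reducers use extra memory to let a parallel program update a shared cell concurrently and without races. Das et al. (SPAA 2019) asked how to distribute this memory when each unit travels along a source-to-sink path of the program's dependency DAG and serves every job on that path. They proved the problem strongly NP-hard for three kinds of duration function: general non-increasing, recursive binary splitting, and $k$-way splitting.

We derive all three cases from one two-layer construction and one counting argument. For the splitting functions, the proof covers DAGs in which every job's unaided duration is its in-degree. Unless P = NP, the construction also excludes makespan approximation ratios below $2$ for general durations, and constant ratios below $4/3$ for the splitting functions. A second short reduction excludes resource approximation ratios below $2$ for general durations. For explicitly listed durations, we also reprove the known bi-criteria approximation and give a makespan $2$-approximation for both splitting functions.

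## 1 Introduction

Parallel updates to one memory cell create a data race. A lock removes the race, but then $d$ updates take $d$ steps. If the updates are associative and commutative, a *reducer* can collect them in several auxiliary cells and combine the partial results. Two auxiliary cells already bring the time down to $\lceil d/2\rceil+2$.

Das, Tsai, Duppala, Lynch, Arkin, Chowdhury, Mitchell and Skiena [1] model this tradeoff on a directed acyclic graph (DAG). Its vertices are cells, or more generally jobs, and its arcs are dependencies. Extra space starts at the source, and a finished job hands its space to its successors.

**Question 1.1 ([1]).** How should $B$ units of resource be routed from source to sink so that the last job finishes as early as possible?

We give a simpler proof of their central result on this question.

**Main Theorem ([1]).** *Deciding whether $B$ units of resource, reused over paths, can achieve makespan at most $T$ is strongly NP-hard under each of the following duration functions: general non-increasing, recursive binary splitting, and $k$-way splitting.*

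The proof in [1] consists of two reductions from 1-in-3SAT. Each has its own variable gadget, clause gadget and eight-case timing table. The reduction for the splitting functions also needs delay chains of calibrated lengths and special treatment of the sink. An appendix gives another proof for general durations, from numerical 3-dimensional matching. We know of no later proof.

Our reduction is from Clique and has two layers of identical jobs. The makespan is small exactly when every arc between the layers has an accelerated end. The backward direction uses only one fact about the routing: a path meets each layer once. We therefore need no gadgets to confine the resource and no synchronization of paths. The whole proof is in Sections 4.1 and 4.2, which are independent of Section 3.

We also recover or improve the other entries in the table of main results of [1], as Table 1 shows. We do not revisit its results on series-parallel and bounded-treewidth graphs.

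| Duration function | Hardness | Ratios excluded unless P = NP | Approximation |
|---|---|---|---|
| General non-increasing | strongly NP-hard | makespan $<2$; resource $<2$ (was $3/2$) | $(\frac1\alpha,\frac1{1-\alpha})$, for $0<\alpha<1$ |
| Recursive binary | strongly NP-hard | makespan, constants $<4/3$ (new) | makespan $2$ (was $4$, and $(\frac43,\frac{14}5)$) |
| $k$-way | strongly NP-hard | makespan, constants $<4/3$ (new) | makespan $2$ (was $5$) |

*Table 1. Results proved here, compared with [1]. Pairs are (resource, makespan) ratios. The algorithms take explicit lists of resource-time tuples.*

### Related Work

Without reuse, Question 1.1 becomes the discrete time-cost tradeoff problem. Skutella [9] gave LP-rounding algorithms for it, and [1] combines his method with a minimum-flow computation. We keep that flow step. Our LP is the standard assignment relaxation (see Jansen and Zhang [5]), and Theorem 3.2 uses the filtering idea of Lin and Vitter [8].

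With global reuse, the problem resembles scheduling moldable jobs under precedence constraints. For monotone jobs, Jansen and Ohnesorge [4] recently gave a $(2+\varepsilon)$-approximation and a matching hardness bound. Their model differs from ours because a machine may serve incomparable jobs. The monotone-work property familiar from that literature underlies our Lemma 3.3.

Encoding Clique by vertex jobs that precede edge jobs, with dummy jobs absorbing spare capacity, is a classical idea of Lenstra and Rinnooy Kan [7]. The covering problem in Lemma 4.2 is bipartite vertex cover with a budget on each side, which Kuo and Fuchs [6] proved NP-complete. The counting argument belongs to this earlier work. Our contribution is to realize it with resource paths in a way that serves all three duration functions. The composite node of Section 4.2 comes from [1].

We use without proof only the NP-hardness of Clique and 3SAT [3], polynomial-time linear programming, and the integrality of minimum flows [2].

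## 2 Preliminaries, Problem Formulation

Let $D$ be a DAG with one source $s$ and one sink $t$. Each vertex $v$ is a job with a list of *resource-time tuples* $\langle r,\tau\rangle$. Here $r$ is a nonnegative integer, $\tau\ge0$, and one tuple has $r=0$. The duration of $v$ with $x\ge0$ units is
$$t_v(x)=\min\{\tau:\langle r,\tau\rangle\text{ is a tuple of }v,\ r\le x\}.$$

An *allocation* with budget $B$ is a multiset of at most $B$ paths from $s$ to $t$, or equivalently an integral flow of value at most $B$. If $r_v$ of these paths visit $v$, the *makespan* is the maximum of $\sum_{v\in P}t_v(r_v)$ over all $s$–$t$ paths $P$ of $D$.

**General non-increasing step function.** The lists are arbitrary.

**Splitting functions.** A job of unaided duration $d$ has the tuple $\langle0,d\rangle$. It also has a tuple $\langle a,\lceil d/a\rceil+g(a)\rangle$ for each *admissible* reducer size $a$.

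- For *$k$-way splitting*, the admissible sizes are the integers with $2\le a\le\sqrt d$, and $g(a)=a$.
- For *recursive binary splitting*, they are the powers of two with $2\le a\le d\ln2$, and $g(a)=1+\log_2a$.

(Equation (3) of [1] omits the binary size $a=2$, but Sections 1 and 4.2 of that paper use it as above.) The hardness proof needs only the following properties, which both splitting functions have:
$$0\le t_v(x)\le d,\qquad t_v(0)=t_v(1)=d,\qquad t_v(2)\le d/2+2\ \text{ for even }d\ge4.\tag{1}$$

A *race instance* uses a splitting function, has no parallel arcs, and has $t_v(0)$ equal to the in-degree of $v$ for every $v$.

**Minimum-Makespan Problem.** The budget $B$ is given, and the makespan is to be minimized.

**Minimum-Resource Problem.** A bound $T$ on the makespan is given, and the number of units is to be minimized.

## 3 Approximation Algorithms

As in [1], running times are measured with the tuples listed explicitly. For race instances these lists have size polynomial in $D$. Let OPT be the minimum makespan with budget $B$.

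### 3.1 Bi-criteria Approximation for General Durations

**Linear programming formulation.** Give the tuples $\langle r_{v,i},\tau_{v,i}\rangle$ of each job $v$ weights $p_{v,i}\ge0$ that sum to $1$, and put
$$\bar r_v=\sum_i p_{v,i}r_{v,i},\qquad \bar t_v=\sum_i p_{v,i}\tau_{v,i}.$$
Require a fractional $s$–$t$ flow $f$ of value at most $B$ that carries at least $\bar r_v$ through each $v$. Minimize $C_t$ subject to $C_s\ge\bar t_s$ and $C_v\ge C_u+\bar t_v$ for each arc $(u,v)$.

Every allocation gives a feasible solution whose value is its makespan. Hence an optimal solution, which we now fix, satisfies $\sum_{v\in P}\bar t_v\le\mathrm{OPT}$ on every $s$–$t$ path $P$.

**Lemma 3.1.** *Suppose we are given integers $0\le\rho_v\le\lambda\bar r_v$ with $t_v(\rho_v)\le\mu\bar t_v$ for all $v$. Then we can find in polynomial time an allocation with at most $\lambda B$ units and makespan at most $\mu\,\mathrm{OPT}$.*

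*Proof.* Split each job $v$ into an arc with flow lower bound $\rho_v$. The flow $\lambda f$ meets these bounds. A feasible minimum-flow problem with integral lower bounds has an integral optimum, computable in polynomial time. This optimum has value at most $\lambda B$ and gives each $v$ duration at most $\mu\bar t_v$. ∎

**Theorem 3.2.** *For every fixed $\alpha\in(0,1)$, an allocation with at most $B/\alpha$ units and makespan at most $\mathrm{OPT}/(1-\alpha)$ can be found in polynomial time.*

*Proof.* Fix $v$. By Markov's inequality, its tuples with $r>\bar r_v/\alpha$ have total weight less than $\alpha$. Those with $\tau>\bar t_v/(1-\alpha)$ have total weight less than $1-\alpha$. So some tuple is of neither kind. Take its resource value as $\rho_v$ and apply Lemma 3.1. ∎

### 3.2 Single-criteria Approximation for the Splitting Functions

**Lemma 3.3.** *Under either splitting function, every tuple $\langle r,\tau\rangle$ of $v$ and every real $x>0$ satisfy*
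$$\tau\ge t_v(x)\Big(1-\frac r{2x}\Big).$$

*Proof.* If $r\le x$, then $\tau\ge t_v(x)$. So let $r>x$. Then $r$ is admissible and $r\tau\ge d+r\,g(r)$.

We claim that $x\,t_v(x)\le2r\tau$. For $x<2$ this follows from $t_v(x)\le d$. Otherwise let $a$ be the largest admissible size with $a\le x$. The next admissible size exists and is at most $2a$, so $x<2a$. Since $r>a$ and $g(r)\ge g(a)+1$,
$$x\,t_v(x)\le2a\big(d/a+1+g(a)\big)\le2\big(d+r\,g(r)\big)\le2r\tau.$$
The lemma follows from the claim and the inequality $\frac x{2r}+\frac r{2x}\ge1$. ∎

**Theorem 3.4.** *Under either splitting function, the minimum-makespan problem has a polynomial-time $2$-approximation that respects the budget.*

*Proof.* Let $\rho_v=\lfloor\bar r_v\rfloor$. If $\bar r_v=0$, then $t_v(\rho_v)=\bar t_v$. Otherwise take $x=\bar r_v$ in Lemma 3.3 and average with the weights $p_{v,i}$. This gives $\bar t_v\ge t_v(\bar r_v)/2=t_v(\rho_v)/2$. Apply Lemma 3.1 with $\lambda=1$ and $\mu=2$. ∎

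## 4 NP-Hardness

Theorems 4.1 and 4.3 together prove the Main Theorem and the makespan lower bounds. Theorem 4.4 treats the minimum-resource problem.

### 4.1 Reuse Over a Path with General Durations

**Theorem 4.1.** *For general non-increasing durations, it is strongly NP-hard to decide whether budget $B$ allows makespan at most $T$, even if $T=1$ and all durations are $0$ or $1$. Unless P = NP, no polynomial-time algorithm approximates the minimum makespan within a factor less than $2$.*

We reduce from the problem of deciding whether a simple graph has a clique on $h$ vertices. We may assume that $h\ge3$ and that the graph has at least $h$ vertices and at least $\binom h2$ edges. Attach a new leaf to each vertex by a *pendant edge*. No new leaf lies in an $h$-clique. Call the resulting graph $G=(V,E)$, and set
$$B=|E|-\binom h2\ \ge\ h.$$

**The two layers.** Let $Q$ be a set of $B-h$ dummy jobs. The layers are $X=V\cup Q$ and $Y=E$. Each $e\in Y$ receives an arc from each of its two endpoints and from every job of $Q$. Add arcs from $s$ to all of $X$, and from all of $Y$ to $t$.

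Call a set of jobs a *cover* if it contains an end of every arc from $X$ to $Y$.

**Lemma 4.2.** *If $G$ has an $h$-clique, then there are $B$ source-to-sink paths whose jobs form a cover. Conversely, if some cover has at most $B$ jobs in each layer, then $G$ has an $h$-clique.*

*Proof.* **Forward direction.** Let $K$ be an $h$-clique. Exactly $B$ edges do not lie inside $K$. Route one path through each vertex of $K$ and its pendant edge. Match the other $B-h$ of these edges with $Q$, and route one path through each matched pair. An unvisited job of $Y$ is an edge inside $K$. Its predecessors lie in $K\cup Q$, so they are all visited.

**Backward direction.** The cover omits at least $|E|-B=\binom h2>0$ jobs of $Y$, and it contains all their predecessors. In particular it contains $Q$, which leaves room for at most $h$ jobs of $V$. Thus $\binom h2$ edges have all their endpoints among at most $h$ vertices. These vertices form an $h$-clique. ∎

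*Proof of Theorem 4.1.* Give each job of $X\cup Y$ the tuples $\langle0,1\rangle$ and $\langle1,0\rangle$, and give $s$ and $t$ duration $0$. The makespan is at most $1$ if the visited jobs form a cover, and it is $2$ otherwise. Any $B$ paths visit at most $B$ jobs of each layer. By Lemma 4.2, the optimum is at most $1$ if $G$ has an $h$-clique, and it is $2$ otherwise. ∎

### 4.2 Reuse Over a Path with the Splitting Functions

**Theorem 4.3.** *Under either splitting function, it is strongly NP-hard to decide whether a given budget allows makespan at most $T$, even on race instances. Unless P = NP, no polynomial-time algorithm approximates the minimum makespan of these instances within a constant factor less than $4/3$.*

**Composite nodes.** Take the same DAG and an even integer $d\ge4$. For each $v\in X\cup Y$, redirect the arcs entering $v$ to a new job $v^-$. Then join $v^-$ to $v$ by $d$ paths of two arcs, each with its own new middle job. Let every job's unaided duration be its in-degree, and let the budget be $2B$.

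*Proof.* Every source-to-sink path has the form
$$s,\ x^-,\ \text{middle},\ x,\ y^-,\ \text{middle},\ y,\ t,$$
where $(x,y)$ is an arc from $X$ to $Y$ in the original DAG. The jobs $x$ and $y$ have in-degree $d$. The other six in-degrees sum to at most $c=|X|+|Y|+3$.

**Forward direction.** Suppose $G$ has an $h$-clique. Send two units along each path of Lemma 4.2, using any middle jobs. For each arc $(x,y)$, at least one of $x$ and $y$ receives two units. By (1), the makespan is at most $d+(d/2+2)+c$.

**Backward direction.** Suppose $G$ has no $h$-clique. In any allocation, at most $B$ jobs of each layer receive two or more units. By Lemma 4.2, these jobs do not form a cover. So for some arc $(x,y)$, each of $x$ and $y$ receives at most one unit. By (1), the makespan is at least $2d$.

Take $d=2L(c+2)$ for a constant integer $L\ge2$. The two bounds become $T=(3L+1)(c+2)$ and $4L(c+2)>T$. The size of the DAG and all its numbers are polynomially bounded, which proves strong NP-hardness. The ratio $4L/(3L+1)$ tends to $4/3$ as $L$ grows, which proves the second claim. ∎

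**Remark.** Section 4.2 of [1] computes finishing times by letting a cell apply updates as they arrive, without waiting for all its predecessors. Theorem 4.3 also holds under that convention. Starting early cannot hurt the forward direction. In the backward direction, $x$ and $y$ each apply $d$ updates serially, and no update to $y$ is available before $x$ finishes.

### 4.3 A Single Unit of Resource

Das et al. sketch a proof that it is hard to distinguish two units from three. Distinguishing one unit from two gives a larger gap and has a short proof.

**Theorem 4.4.** *For general non-increasing durations, it is strongly NP-hard to decide whether one unit allows makespan at most $T$, even when two units are known to suffice. Hence, unless P = NP, no polynomial-time algorithm approximates the minimum resource within a factor less than $2$.*

Take a 3SAT formula with three distinct variables in each clause. Number its literal occurrences $1,\dots,N$ so that the occurrences of each variable, of both signs, are consecutive. Each occurrence is a job with tuples $\langle0,1\rangle$ and $\langle1,0\rangle$. Add a source numbered $0$ and a sink numbered $N+1$, both of duration $0$.

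**Direct arcs.** For all $0\le i<j\le N+1$, add the arc $(i,j)$ unless $i$ and $j$ are occurrences of complementary literals.

**Clause paths.** For each clause, with occurrences $p<q<r$, add a path through $0,p,q,r,N+1$. Each of its four steps, say from $i$ to $j$, passes through a new job of fixed duration $N(j-i)$.

Set $T=N(N+1)+2$. All numbers are polynomially bounded.

*Proof.* A source-to-sink path that uses a direct arc spends at most $N^2$ time on fixed-duration jobs and at most $N$ on occurrences. Its length is therefore less than $T$. Every other source-to-sink path is a clause path, because each occurrence belongs to just one clause. The length of a clause path is $N(N+1)$ plus the number of its occurrences that receive no resource. Thus the makespan is at most $T$ exactly when the resource visits an occurrence in every clause.

Two units always suffice. Using direct arcs, one visits all positive occurrences and the other visits all negative ones.

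**Forward direction.** Given a satisfying assignment, send one unit along direct arcs through all true occurrences. It visits every clause.

**Backward direction.** Suppose one path visits every clause. If it visited both signs of some variable, then by the numbering, two successive occurrences on it would be complementary. Neither a direct arc nor a step of a clause path joins such a pair. So the visited literals can all be made true, and the formula is satisfiable. ∎

## 5 Conclusion

Strong NP-hardness under all three duration functions follows from one covering argument on two layers of jobs. About reducers, the argument uses only that one extra cell saves nothing and two save about half the time. For the splitting functions with explicitly listed tuples, the approximation threshold for the makespan lies between $4/3$ and $2$, unless P = NP. We leave its exact value open.
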